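# Acceleration of Bregman resolvent methods with separable kernels: a dichotomy for convex minimization and monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separable Legendre functions $f(x)=\sum_i\varphi(x_i)$ for which methods built on Bregman resolvents with parameter at most $1$ can be accelerated. Rates are worst-case, independent of the dimension, and relative to the Bregman distance from the starting point to a solution. The answer depends on the symmetry coefficient $\alpha$ of $\varphi$. If $\alpha=0$, as for the Shannon and Burg entropies, then the best error that a deterministic or randomized method can guarantee in convex minimization after $n$ steps is exactly $1/n$, the bound of the plain proximal point method. If $\alpha>0$, the rate $O(n^{-1-\alpha^3})$ is attainable. For $\varphi(t)=|t|^p/p$ with $p\ge2$, the optimal order is $n^{-2}$. When $\varphi$ is finite and strongly coercive, the condition $\alpha>0$ also decides whether the residual of a monotone variational inequality can be reduced faster than $1/n$ by a power of $n$. The upper bounds for minimization extend to gradient methods for relatively smooth functions.

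**MSC:** 47H05; 47J25; 90C25; 90C60

**Keywords:** Bregman distance; resolvent; monotone mappings; acceleration; symmetry coefficient; oracle complexity

## 1 Introduction

Throughout, $\varphi:\mathbb R\to(-\infty,+\infty]$ is a *Legendre function*. This means that $\varphi$ is lower semicontinuous and convex, that it is differentiable and strictly convex on $U:=\operatorname{int}(\operatorname{dom}\varphi)\neq\emptyset$, and that $|\varphi'|\to\infty$ at the finite endpoints of $U$. For $d\ge1$ we put $f(x):=\sum_{i=1}^d\varphi(x_i)$. The *Bregman distance* [1] is
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle ,\qquad x,y\in U^d,$$
and we write $D$ for it when $d=1$. The *symmetry coefficient*, introduced by Bauschke, Bolte and Teboulle [2] for the choice of step sizes, is
$$\alpha:=\inf\{D(s,t)/D(t,s):\ s,t\in U,\ s\ne t\}\in[0,1].$$

**Remark 1.1** For $\varphi(t)=|t|^p/p$ with $1<p<\infty$ we have $\alpha>0$. Indeed, the ratio is homogeneous of degree zero and extends to a positive continuous function on the unit circle. By Lemma 2.2 below, $\alpha=0$ whenever $U\neq\mathbb R$, which covers the Shannon, Burg and Fermi–Dirac entropies. The same lemma gives $\alpha=0$ when $\varphi'=\sinh$ or $\varphi'=\operatorname{arsinh}$.

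Let $C\subset U^d$ be a nonempty closed convex subset of $\mathbb R^d$, and let $A:C\to\mathbb R^d$ be continuous and monotone. We denote by $VI(C,A)$ the set of $x^*\in C$ with $\langle Ax^*,v-x^*\rangle\ge0$ for all $v\in C$. The *resolvent* $T_rx$ is the point $y\in C$ such that
$$\langle rAy+\nabla f(y)-\nabla f(x),\,v-y\rangle\ge0\quad\text{for all }v\in C. \tag{1.1}$$
If $A=\nabla g$ with $g$ convex, then $T_rx$ minimizes $rg+D_f(\cdot,x)$ over $C$.

Shahzad, Zegeye and Alotaibi [3] considered $N$ such problems in a reflexive Banach space, together with the iteration
$$x_{n+1}=P_C^f\nabla f^*\big(\lambda_n\nabla f(u)+(1-\lambda_n)\nabla f(T_{N,r_n}\cdots T_{1,r_n}x_n)\big), \tag{1.2}$$
where $P^f_C$ is the Bregman projection. They proved strong convergence for a wide class of functions $f$, applied the result to convex minimization, and singled out the case $f=\|\cdot\|^p/p$. Their theorems contain no rates. They therefore leave open, even for $N=1$, how the choice of $f$ affects what can be achieved with $n$ resolvents.

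For the proximal point method $x_0=u$, $x_{n+1}=T_1x_n$, Chen and Teboulle [4] proved that
$$g(x_n)-g(x^*)\le D_f(x^*,u)/n. \tag{1.3}$$
For quadratic $f$, Güler [5] improved the order to $n^{-2}$ by adapting Nesterov's method [6]. Also for quadratic $f$, anchoring as in (1.2) improves the residual $D_f(T_1x,x)$ of a monotone problem from order $n^{-1}$ to the optimal order $n^{-2}$ [7–9].

For other functions $f$, acceleration has been obtained when $f$ is strongly convex and $g$ is smooth in the same norm [10]. It has also been obtained [11, 12] under the *triangle scaling* condition
$$D_f\big((1-\theta)x+\theta z,(1-\theta)x+\theta z'\big)\le G\,\theta^{1+\gamma}D_f(z,z'),\qquad\gamma>0. \tag{1.4}$$
In the opposite direction, Dragomir, Taylor, d'Aspremont and Bolte [13] proved a lower bound of order $1/n$ for Bregman gradient methods, using a function $f$ constructed for each $n$.

**Remark 1.2** These results do not decide the matter for a prescribed $f$. If $\varphi\in C^2(\mathbb R)$, then letting $z'\to z$ in (1.4) forces $\varphi''$ to lie between two positive constants. In particular, (1.4) fails for $|t|^p/p$ with $p>2$. The lower bound of [13], for its part, concerns a specially built kernel and does not allow resolvents.

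The aim of this paper is to characterize the separable kernels that allow acceleration. For resolvent parameters $r\le1$ and bounds independent of the dimension, we prove the following.

1. If $\alpha=0$, no method improves (1.3), for any $n$ or by any factor. If $\alpha>0$, the order improves to $n^{-1-\alpha^3}$ (Corollary 3.3).
2. If $\varphi''$ is continuous and even, and is nondecreasing and doubling on $[0,\infty)$, then the optimal order is $n^{-2}$ (Theorem 3.4).
3. If $\varphi$ is finite and strongly coercive, the optimal residual for a monotone problem is $O((\log n/n)^{1+\alpha})$ when $\alpha>0$. It is at least $c/(n\log^2n)$ when $\alpha=0$ (Theorem 3.5).

Several ingredients come from earlier work. Scheme (3.2) has the form used in [10–12]; the new element is a Lyapunov function that makes (1.4) unnecessary. Scheme (3.4) combines estimate sequences [14] with adaptive coordinate weights in the spirit of [15]. Maxima of coordinates as hard objectives go back to [16], and random hiding against proximal oracles is used in [17].

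## 2 Preliminaries

A *method* is given $\varphi$, $d$, $C$ and a point $u\in C$, and it learns about $A$ through *calls*. In a call, it either names $x\in U^d$ and $r\in(0,1]$ and receives $y=T_rx$, or it names a point $y\in C$. In both cases it also receives $Ay$, as well as $g(y)$ if $A=\nabla g$. The calls and the output $\hat x$ may be arbitrary measurable functions of the earlier answers and of a random seed. Any other upper bound on $r$ reduces to $1$ by rescaling $A$.

Let $\mathcal E_n(\varphi)$ be the infimum of the numbers $e$ for which some method with $n$ calls and output $\hat x\in C$ satisfies
$$\mathbb E\,g(\hat x)-g(x^*)\le e\,D_f(x^*,u)$$
for all $d$, $C$ and $u$, all convex $g\in C^1(\mathbb R^d)$, and all minimizers $x^*$ of $g$ on $C$.

Suppose that $\varphi$ is finite and strongly coercive, that is, $\varphi'$ is a bijection of $\mathbb R$. We then define $\mathcal R_n(\varphi)$ in the same way from the inequality
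$$\mathbb E\,D_f(T_1\hat x,\hat x)\le e\,D_f(x^*,u),$$
where $A$ is continuous and monotone, $x^*\in VI(C,A)$ and $\hat x\in\mathbb R^d$.

If $I$ is the interval with endpoints $s,t\in U$, we write $\mu(I)=\mu(s,t):=|\varphi'(s)-\varphi'(t)|$. We also put
$$S(s,t):=D(s,t)+D(t,s)=|s-t|\,\mu(s,t),\qquad S_f(x,y):=\sum_iS(x_i,y_i),$$
$$\omega(\theta):=\sup_{s\ne t}\frac{D(s+\theta(t-s),s)}{D(t,s)},\qquad 0<\theta<1.$$
Convexity gives $\omega(\theta)\le\theta$. We shall use the three-point identity
$$\langle\nabla f(y)-\nabla f(x),x-v\rangle=D_f(v,y)-D_f(v,x)-D_f(x,y). \tag{2.1}$$

**Lemma 2.1** ([18]; see also [3, Lemma 2.7]) *Let $\varphi$ be finite and strongly coercive. Then $T_r$ is defined everywhere and single-valued, and*
$$D_f(x^*,T_rx)+D_f(T_rx,x)\le D_f(x^*,x)\quad\text{for } x^*\in VI(C,A).$$

Summing this inequality along the proximal point sequence gives $\mathcal R_n\le1/n$, while (1.3) gives $\mathcal E_n\le1/n$.

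Estimates like the next ones are known in the theory of the Monge–Ampère equation (see [19]).

**Lemma 2.2** *Let $\alpha>0$. Then $\omega(\theta)\le\theta^{1+\alpha}$, and all nondegenerate compact intervals $J\subset I\subset U$ satisfy*
$$K^{-1}\Big(\frac{|J|}{|I|}\Big)^{q}\le\frac{\mu(J)}{\mu(I)}\le K\Big(\frac{|J|}{|I|}\Big)^{\beta} \tag{2.2}$$
*with $\beta=\alpha$, $q=1/\alpha$ and $K=\alpha^{-2}$. Moreover, $U=\mathbb R$, the function $\varphi'$ is a bijection of $\mathbb R$, and there is $K'=K'(\alpha)$ such that*
$$D_f\le S_f\le(1+1/\alpha)D_f,\qquad S_f(x,z)\le K'\big(S_f(x,y)+S_f(y,z)\big). \tag{2.3}$$

*Proof* Put $h(t)=D(s\pm t,s)$ for $t>0$. Then $h'(t)=\mu(s,s\pm t)$ and
$$(1+\alpha)h(t)\le th'(t)\le(1+1/\alpha)h(t).$$
Hence $h(t)t^{-1-\alpha}$ is nondecreasing and $h(t)t^{-1-1/\alpha}$ is nonincreasing. This proves the bound on $\omega$, and it shows that
$$\alpha\theta^{1/\alpha}\le h'(\theta t)/h'(t)\le\alpha^{-1}\theta^\alpha.$$
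Applying this once from each end of $I$ gives (2.2).

By (2.2), $\varphi'$ is bounded on bounded subsets of $U$, so $U=\mathbb R$. Also by (2.2), $|\varphi'|\to\infty$ at infinity. Finally, one of the intervals joining $x_i$ to $y_i$ and $y_i$ to $z_i$ covers at least half of the convex hull of these three points. Thus (2.3) follows from the definition of $\alpha$ and (2.2). ∎

**Lemma 2.3** *Let $\alpha=0$.*

(i) *We have $\omega(\theta)=\theta$ for all $\theta\in(0,1)$.*

(ii) *Suppose that $U=\mathbb R$. Let $N\ge1$ be an integer and put $\tau=1/(2N)$. Then there are $s\in\mathbb R$, $e\ne0$, $c>0$ and $L\in(1,5/2]$ such that $\psi(v):=ce\,(\varphi'(s+ev)-\varphi'(s))$ satisfies*
$$\psi(v)\ge v/10\ \text{ on }[0,L],\qquad\psi(L)-\psi(-\tau)\le2,\qquad\psi(L)-\psi(L-1)\le2^{-N}. \tag{2.4}$$

*Proof* Given $\varepsilon>0$, choose $s_0\neq t$ with $D(s_0,t)\le\varepsilon D(t,s_0)$.

(i) The convex function $h(v)=D(s_0+v(t-s_0),s_0)$ satisfies $h'(1)\le(1+\varepsilon)h(1)$. Hence $h(\theta)\ge h(1)-(1-\theta)h'(1)\ge(\theta-\varepsilon)h(1)$.

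(ii) Take $\varepsilon=2^{-N-1}$ and put $V(\rho)=\mu(t,t+\rho(s_0-t))$ for $\rho\ge0$. We have $D(s_0,t)\ge\frac12|t-s_0|V(\frac12)$ and $D(t,s_0)\le|t-s_0|V(1)$. Therefore the pair $(\rho,\ell)=(\frac12,\frac12)$ satisfies
$$\ell\le\rho,\qquad V(\rho+\ell)\ge2^NV(\rho).$$
As long as $V(\rho+3\ell/2)>2^NV(\rho+\ell)$, replace $(\rho,\ell)$ by $(\rho+\ell,\ell/2)$. This preserves both displayed properties and the identity $\rho+2\ell=3/2$. The process stops, because $V(3/2)<\infty$.

Dilate the argument of $V$ so that the final $\ell$ equals $1$. Among the $N$ consecutive subintervals of $[\rho+1,\rho+3/2]$ of length $\tau$, there is one, say $[\rho',\rho'+\tau]$, with $V(\rho'+\tau)\le2V(\rho')$. Multiply $V$ by a constant so that $V(\rho')=1$. Then $V(\rho)\le2^{-N}$.

Let $\rho''$ maximize $V(x)-x/10$ on $[\rho-1,\rho']$. Then $V(\rho'')\ge3/4$, so $\rho''>\rho$. Put $L=\rho''-\rho+1$. The function $\psi(v)=V(\rho'')-V(\rho''-v)$, $v\le\rho''$, has the required form and satisfies (2.4). ∎

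For $\alpha>0$ we introduce
$$W(x,z):=\min_v\{D(v,x)+D(v,z)\}=\varphi^*(\xi)+\varphi^*(\zeta)-2\varphi^*\Big(\frac{\xi+\zeta}2\Big),$$
where $\xi=\varphi'(x)$ and $\zeta=\varphi'(z)$. The following inequality takes the place of (1.4).

**Lemma 2.4** *Let $\alpha>0$, let (2.2) hold with some $0<\beta\le1\le q$ and $K\ge1$, and put $\gamma=\beta^2/q$. There are $\kappa,\eta_0\in(0,1/16]$, depending only on $\beta,q,K$, with the following property. Suppose that*
$$b\ge1,\qquad 0<\theta\le\kappa b^{-1/\gamma},\qquad\eta=\eta_0b^{-1/\beta}.$$
*For arbitrary $x,z,x^+\in\mathbb R$, define $y$, $a$ and $z^+$ by*
$$y=(1-\theta)x+\theta z,\qquad a=\varphi'(y)-\varphi'(x^+),\qquad\varphi'(z^+)=\varphi'(z)-ba.$$
*Then*
$$D(z,z^+)+\eta\big[W(x^+,z^+)-W(x,z)\big]\le\frac b{2\theta}\,S(y,x^+). \tag{2.5}$$

*Proof* Put $\ell=|z-x|$, $\delta=|x^+-y|$ and $\Delta=|z^+-z|$. We have $\partial_\xi W=x-o$ and $\partial_\zeta W=z-o$, where $o$ is the point between $x$ and $z$ with $\mu(x,o)=\frac12\mu(x,z)$. By (2.2), $|x-o|\ge2c_1|x-z|$, where $c_1=\frac12(2K)^{-1/\beta}$.

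While the first argument of $W$ moves from $x$ to $y$, it stays at distance at least $\ell/2$ from $z$. Hence
$$W(y,z)-W(x,z)\le-c_1\ell\,\mu(x,y).$$
Both partial derivatives are bounded by the distance between the two arguments, so
$$W(x^+,z^+)-W(y,z)\le2b|a|(\ell+\delta+\Delta).$$
Furthermore, $D(z,z^+)\le b|a|\Delta$ and $S(y,x^+)=|a|\delta$. Since $\eta,\theta\le1/16$, it suffices to prove that
$$2b|a|(\Delta+\eta\ell)\le\frac{b|a|\delta}{4\theta}+c_1\eta\ell\,\mu(x,y). \tag{2.6}$$
This is clear unless $a\ne0$ and $\delta<8\theta(\Delta+\eta\ell)$, which we now assume.

*Case 1.* Suppose that $\Delta\le\eta\ell$. Then $\delta<16\eta|y-x|$. Apply (2.2) twice inside the interval with center $y$ and radius $|y-x|$. This gives
$$b|a|\le bK^22^q(8\eta)^\beta\mu(x,y)=K^22^q(8\eta_0)^\beta\mu(x,y).$$
The left side of (2.6) is at most $4\eta\ell\,b|a|$. Thus (2.6) holds once $\eta_0$ is fixed small enough.

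*Case 2.* Suppose that $\Delta>\eta\ell$. Then $\delta<16\theta\Delta$, and the points $y,x^+,z,z^+$ lie in an interval of length $6\Delta/\eta$. By (2.2),
$$b=\frac{\mu(z,z^+)}{\mu(y,x^+)}\ge\frac{(\eta/6)^q}{K^2(3\theta\eta)^\beta}\ge\frac{\eta_0^{\,q-\beta}}{K^26^q(3\kappa)^\beta}\;b,$$
where we used $\beta/\gamma=q/\beta$. For small $\kappa$ this is impossible. ∎

The last lemma will be used to hide coordinates from a method. Let $\psi$ be continuous and strictly increasing on $[0,L]$ with $\psi(0)=0$. Let $\chi$ be its inverse, extended by $0$ on the left and by $L$ on the right. Consider
$$C=\Big\{v\in[0,L]^d:\ \sum_iv_i\le M\Big\}. \tag{2.7}$$
Suppose that $\xi\in\mathbb R^d$ and that $v\in C$ satisfies
$$\sum_i\big(rA_i(v)+\psi(v_i)-\xi_i\big)(v_i'-v_i)\ge0\quad\text{for all }v'\in C.$$
The Karush–Kuhn–Tucker conditions give a multiplier $\nu\geq0$, equal to zero unless $\sum_iv_i=M$, such that
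$$v_i=\chi\big(\xi_i-rA_i(v)-\nu\big)\quad\text{for all }i. \tag{2.8}$$
Fix $m\in\mathbb N$, $\vartheta\in(0,L)$ and an integer $Q>m+M/\vartheta$. We call an index *low* for a vector if it is not among the indices of its $Q$ largest entries, ties being broken by the index.

**Lemma 2.5** (i) *If $j$ is low for $v\in C$, then $v_j<\vartheta$.*

(ii) *Suppose that $v\in C$ satisfies (2.8) with $0<r\le1$, and that $A_i(v)=a_0$ for all but at most $m$ indices $i$. If $j$ is low for $\xi$, then*
$$\psi(v_j)\le\psi(\vartheta)+\big(a_0-A_j(v)\big)_+ .$$

*Proof* At most $M/\vartheta$ entries of $v$ are at least $\vartheta$, which proves (i). For the same reason, one of the $Q$ leading indices $i$ of $\xi$ has $A_i(v)=a_0$ and $v_i<\vartheta$. Hence
$$\xi_j-ra_0-\nu\le\xi_i-ra_0-\nu<\psi(\vartheta).$$
Now (ii) follows from (2.8) and the inequality $\psi(\chi(s))\le s_+$. ∎

## 3 Main results

Let $F$ be a convex function on $C$ with a minimizer $x^*$. We say that a map $y\mapsto y^+$ from $U^d$ to $C$ is a *step for $F$* if
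$$F(v)\ge F(y^+)+\langle\nabla f(y)-\nabla f(y^+),v-y^+\rangle-\tfrac12D_f(y^+,y)\quad\text{for all }v\in C. \tag{3.1}$$
By (1.1), the resolvent $T_1$ of $\nabla g$ is a step for $F=g$. The last term of (3.1) will be needed only in Section 4.

With $\gamma$ and $\kappa$ as in Lemma 2.4, put
$$b_k=(1+\kappa k/4)^\gamma,\qquad B_0=4/\kappa,\qquad B_{k+1}=B_k+b_k,\qquad\theta_k=b_k/B_{k+1}.$$
We study the iteration
$$\begin{cases}x_0=z_0=u^+,\\ y_k=(1-\theta_k)x_k+\theta_kz_k,\qquad x_{k+1}=y_k^+,\\ \nabla f(z_{k+1})=\nabla f(z_k)-b_k\big(\nabla f(y_k)-\nabla f(x_{k+1})\big).\end{cases}\tag{3.2}$$

**Theorem 3.1** *Let $\alpha>0$, let $\beta,q,K,\gamma$ be as in Lemma 2.4, and let $y\mapsto y^+$ be a step for $F$. Then the sequence (3.2) satisfies*
$$F(x_n)-F(x^*)\le c\,n^{-1-\gamma}D_f(x^*,u),\qquad n\ge1,$$
*where $c$ depends only on $\beta,q,K$. One can always take $\gamma=\alpha^3$.*

*Proof* Since $k\mapsto b_k$ is concave, $B_{k+1}\ge B_0+kb_k/2$. By distinguishing the cases $\kappa k\le4$ and $\kappa k>4$, we obtain $B_{k+1}\ge b_k(1+\kappa k/4)/\kappa$. Thus $\theta_k\le\kappa b_k^{-1/\gamma}$.

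Put $a_k=\nabla f(y_k)-\nabla f(x_{k+1})$ and $S_k=S_f(y_k,x_{k+1})$. Apply (3.1) with $v=x_k$ and with $v=x^*$, and add the two inequalities with weights $B_k$ and $b_k$. Using (2.1), we get
$$\begin{aligned}B_{k+1}F(x_{k+1})-B_kF(x_k)-b_kF(x^*)&\le-\tfrac12B_{k+1}S_k+b_k\langle a_k,z_k-x^*\rangle\\&=-\frac{b_k}{2\theta_k}S_k+D_f(z_k,z_{k+1})+D_f(x^*,z_k)-D_f(x^*,z_{k+1}).\end{aligned}$$
Now apply (2.5) in each coordinate. Since $W\ge0$ and $b_k$ increases, the quantity
$$\mathcal L_k=B_k\big(F(x_k)-F(x^*)\big)+D_f(x^*,z_k)+\eta_0b_k^{-1/\beta}\sum_iW(x_{k,i},z_{k,i})$$
is nonincreasing.

By (3.1) and (2.1), $F(u^+)-F(x^*)+D_f(x^*,u^+)\le D_f(x^*,u)$. Hence $\mathcal L_0\le B_0D_f(x^*,u)$. Since $B_n$ is at least a constant multiple of $n^{1+\gamma}$, the estimate follows. The last assertion comes from Lemma 2.2. ∎

The next theorem gives a lower bound for every kernel.

**Theorem 3.2** *For every Legendre function $\varphi$, every $n\ge1$ and every $\delta\in(0,1/n)$,*
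$$\mathcal E_n(\varphi)\ge\frac{1-n\delta}{n}\cdot\frac{\omega(\delta)}\delta . \tag{3.3}$$
*In particular, $\mathcal E_n(\varphi)\ge\omega(1/(2n))$.*

*Proof* Fix $s\ne t$ in $U$ and use the coordinates $v_i$ given by $y_i=s+v_i(t-s)$. Put $h(v)=D(s+v(t-s),s)$ and $\psi=h'$. Then
$$D_f(y,x)=\sum_i\big(h(v_i)-\xi_iv_i\big)+\text{const},\qquad\xi_i=(t-s)\big(\varphi'(x_i)-\varphi'(s)\big).$$
Let $C$ be the set (2.7) with $L=1$ and $M=m=n+1$, and let $u$ be the point $v=0$. The resolvents then satisfy (2.8). Take $\varepsilon>0$ with $\varepsilon^2<\delta-\varepsilon$, and put
$$\vartheta=\varepsilon^2,\qquad c=\psi(\delta-\varepsilon)-\psi(\vartheta)>0.$$

For a finite vector $w$, let
$$\operatorname{smax}(w)=\max_\pi\Big\{\langle\pi,w\rangle-\frac\varepsilon2\|\pi\|_2^2\Big\},$$
where $\pi$ ranges over probability vectors. This function is convex and $C^1$, its gradient is the maximizing $\pi$, and its value lies in $[\max w-\varepsilon/2,\max w]$. An entry $w_k\le\max w-\varepsilon$ has $\pi_k=0$, so deleting it changes neither the value nor the other partial derivatives.

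Choose distinct indices $j_1,\dots,j_{n+1}$ uniformly at random. Define
$$w_0=\varepsilon,\qquad w_k=1-(k-1)\delta-v_{j_k}\quad(1\le k\le n),\qquad w_{n+1}=1-n\delta-v_{j_{n+1}}/\varepsilon .$$
Put $g_k=c\operatorname{smax}(w_0,\dots,w_k)$ and $g=g_{n+1}$. Let $x^*\in C$ have $v_{j_1}=\dots=v_{j_n}=1$, $v_{j_{n+1}}=\varepsilon$, and all other entries zero. Then $\nabla g(x^*)=0$, so $x^*$ is a minimizer. Moreover,
$$g(x^*)\le c\varepsilon,\qquad D_f(x^*,u)=nh(1)+h(\varepsilon).$$

Fix a method, and consider the *simulated run* in which call $k$ is answered for $g_k$ in place of $g$. The $k$th *query vector* is $\xi$ for a resolvent call, and it is the named point $v$ otherwise. We regard the output as query vector number $n+1$.

In the simulated run, the $k$th query vector depends only on the seed and on $j_1,\dots,j_{k-1}$. Therefore, with probability at least $1-mQ/(d-m)$, each $j_k$ is low for the $k$th query vector. Assume that this event occurs.

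Let $v$ be the point at which call $k\le n$ is answered. The partial derivatives of $g_k$ lie in $[-c,0]$ and vanish outside $\{j_1,\dots,j_k\}$. By Lemma 2.5 and the choice of $c$, we have $v_{j_k}\le\delta-\varepsilon$. Since $v\ge0$, it follows that
$$w_l(v)\le1-k\delta\le w_k(v)-\varepsilon\quad\text{for all }l>k.$$
Thus $g$ and $g_k$ have the same value and gradient at $v$. Since the solution of (1.1) is unique, the simulated answer is the true one. By induction, the simulated and true runs coincide.

The output has $v_{j_{n+1}}<\varepsilon^2$, so $g(\hat x)-g(x^*)\ge c(1-n\delta-3\varepsilon)$. Average over the indices, let $d\to\infty$, and then let $\varepsilon\to0$. This gives
$$\mathcal E_n\ge\frac{(1-n\delta)h'(\delta)}{nh(1)}\ge\frac{1-n\delta}{n\delta}\cdot\frac{h(\delta)}{h(1)} .$$
Taking the supremum over $s$ and $t$ proves (3.3). ∎

**Corollary 3.3** *Let $\varphi$ be any Legendre function.*

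(i) *If $\alpha=0$, then $\mathcal E_n(\varphi)=1/n$ for every $n\ge1$.*

(ii) *If $\alpha>0$, then $\mathcal E_n(\varphi)\le c(\alpha)\,n^{-1-\alpha^3}$ for every $n\ge1$.*

*In particular, if $\mathcal E_n(\varphi)<1/n$ for one value of $n$, then (1.3) can be improved by a power of $n$.*

*Proof* For (i), use (1.3) and Lemma 2.3(i), and let $\delta\to0$ in (3.3). For (ii), use Theorem 3.1, noting that $x_n$ requires $n+1$ calls. ∎

We next obtain the order $n^{-2}$ by letting the regularizer adapt to the curvature of $\varphi$ along the iterates. For a constant $c_0>0$, put $B_k=c_0k^3$, $b_k=B_{k+1}-B_k$ and $\theta_k=b_k/B_{k+1}$. Starting from $x_0=u$, define
$$\begin{cases}w_{k,i}=\max_{j\le k}\,(j+1)\varphi''(x_{j,i}),\\ P_k(v)=(k+1)D_f(v,u)+\frac12\sum_iw_{k,i}(v_i-u_i)^2,\\ z_k=\operatorname{argmin}_{v\in\mathbb R^d}\big\{P_k(v)+\sum_{j<k}b_j\langle a_j,v\rangle\big\},\\ y_k=(1-\theta_k)x_k+\theta_kz_k,\quad x_{k+1}=y_k^+,\quad a_k=\nabla f(y_k)-\nabla f(x_{k+1}).\end{cases}\tag{3.4}$$

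**Theorem 3.4** *Let $\varphi\in C^2(\mathbb R)$ be a Legendre function with $\varphi''(t)=\Lambda(|t|)$, where $\Lambda$ is nondecreasing and $\Lambda(2s)\le K_0\Lambda(s)$ for all $s\geq0$. There are $c_0,c>0$, depending only on $K_0$, such that for every step for $F$ the sequence (3.4) satisfies*
$$F(x_n)-F(x^*)\le c\,n^{-2}D_f(x^*,u).$$
*Moreover, $1/(4n^2)\le\mathcal E_n(\varphi)\le c/n^2$.*

*Proof* Below, $\lesssim$ and $\asymp$ hide constants that depend only on $K_0$. We have
$$D(t,s)=|t-s|^2\int_0^1(1-\lambda)\,\varphi''(s+\lambda(t-s))\,d\lambda.$$
The inequality $|s+\lambda(t-s)|\ge(|s|+|t-s|)/16$ holds on a subset of $[0,\frac12]$ of measure at least $\frac14$. Hence
$$D(t,s)\asymp|t-s|^2\Lambda(|s|+|t-s|). \tag{3.5}$$
In particular, $\alpha$ is bounded below in terms of $K_0$, and (2.3) is available. Put $S_k=S_f(y_k,x_{k+1})$.

*Step 1.* We claim that, for small $c_0$,
$$b_k\langle a_k,z_k-v\rangle\le\tfrac14B_{k+1}S_k+D_{P_k}(v,z_k)\quad\text{for all }v\in\mathbb R^d. \tag{3.6}$$
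We argue in one coordinate, with $\delta=|x_{k+1}-y_k|$ and $\Delta=|v-z_k|$. If $\delta\ge4\theta_k\Delta$, the first term on the right suffices. Otherwise, since $|y_k|\le\max(|x_k|,|z_k|)$,
$$|a_k|\le\delta\Lambda(|y_k|+\delta)\lesssim\theta_k\Delta\big[\Lambda(|x_k|)+\Lambda(|z_k|+\Delta)\big].$$
By (3.5) and the definition of $w_k$, it follows that
$$b_k|a_k|\Delta\lesssim\frac{b_k\theta_k}{k+1}\,D_{P_k}(v,z_k).$$
Since $b_k\theta_k\le9c_0(k+1)$, the claim follows. We now fix $c_0$.

*Step 2.* Put $\ell_j(v)=F(x_{j+1})-\frac12S_j+\langle a_j,v-x_{j+1}\rangle$ and $\Psi_k=P_k+\sum_{j<k}b_j\ell_j$. By (3.1), $\ell_j\le F$ on $C$. Also, $z_k$ minimizes $\Psi_k$. We show by induction that
$$\min\Psi_k\ge B_kF(x_k)+\Sigma_k,\qquad\text{where }\ \Sigma_k:=\tfrac14\sum_{j<k}B_{j+1}S_j.$$
This is clear for $k=0$. If it holds for $k$, then $P_{k+1}\ge P_k$ gives
$$\begin{aligned}\Psi_{k+1}(v)&\ge\Sigma_k+B_k\ell_k(x_k)+b_k\ell_k(v)+D_{P_k}(v,z_k)\\&=\Sigma_k+B_{k+1}\ell_k(y_k)+b_k\langle a_k,v-z_k\rangle+D_{P_k}(v,z_k).\end{aligned}$$
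As $\ell_k(y_k)=F(x_{k+1})+\frac12S_k$, inequality (3.6) completes the induction. Evaluating $\Psi_k$ at $x^*$, we obtain
$$B_k\big(F(x_k)-F(x^*)\big)+(k+1)D_f(x^*,z_k)+\Sigma_k\le P_k(x^*). \tag{3.7}$$

*Step 3.* Put $\Gamma=\max_{k\le n}P_k(x^*)/(k+1)$, so that $\Gamma\ge D_f(x^*,u)$. By (3.7), it is enough to prove that $\Gamma\lesssim D_f(x^*,u)$. Define
$$H_i(t)=\int_{|u_i|}^{\max(|t|,|u_i|)}\sqrt{\Lambda(s)}\,ds,\qquad H(x)=\big(H_i(x_i)\big)_i.$$
Each $H_i$ is convex and vanishes at $u_i$. The Cauchy–Schwarz inequality gives $|H_i(s)-H_i(t)|^2\le S(s,t)$. Hence, by (2.3) and (3.7),
$$\|H(z_j)\|_2^2\le S_f(u,z_j)\lesssim\Gamma\quad\text{for } j\le n.$$
Let $\sigma_j$ be the vector with entries $S(y_{j,i},x_{j+1,i})^{1/2}$. Then, coordinatewise,
$$B_{j+1}H(x_{j+1})\le B_jH(x_j)+b_jH(z_j)+B_{j+1}\sigma_j.$$
Since $\sqrt{l+1}/B_l$ decreases for $l\geq1$, summation yields the coordinatewise bound
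$$X_k:=\max_{l\le k}\sqrt{l+1}\,H(x_l)\le\sum_{j<k}\sqrt{j+2}\,\big(\theta_jH(z_j)+\sigma_j\big).$$
We have $\theta_j\le3/(j+1)$ and $\|\sigma_j\|_2^2=S_j$. Therefore, for $k\le n$,
$$\|X_k\|_2\lesssim\sqrt{k\Gamma}+\Big(\sum_{j\ge0}\frac{j+2}{B_{j+1}}\Big)^{1/2}\Sigma_k^{1/2}\lesssim\sqrt{(k+1)\Gamma}. \tag{3.8}$$

For each $R\ge2$ there is a constant $c_R$, depending only on $R$ and $K_0$, such that
$$\varphi''(t)(x_i^*-u_i)^2\le4K_0R^{-2}H_i(t)^2+c_RD(x_i^*,u_i)\quad\text{for all }t\in\mathbb R.$$
Indeed, if $|t|\le R(|u_i|+|x_i^*-u_i|)$, the second term suffices by (3.5) and doubling. Otherwise $H_i(t)^2\ge t^2\varphi''(t)/(4K_0)$ and $|x_i^*-u_i|<|t|/R$, so the first term suffices. It follows that
$$P_k(x^*)\le2K_0R^{-2}\|X_k\|_2^2+(1+c_R)(k+1)D_f(x^*,u).$$
By (3.8), a large $R$ gives $\Gamma\le\Gamma/2+(1+c_R)D_f(x^*,u)$, as required.

Finally, letting $t\to s$ at a point with $\varphi''(s)>0$ shows that $\omega(\theta)\ge\theta^2$. The lower bound on $\mathcal E_n$ now follows from Theorem 3.2. ∎

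We turn to general monotone mappings. Here we use (1.2) with $N=1$, a constant weight and no outer projection:
$$x_0=u,\qquad\nabla f(x_{k+1})=\lambda\nabla f(u)+(1-\lambda)\nabla f(T_1x_k). \tag{3.9}$$

**Theorem 3.5** *Let $\varphi$ be a finite, strongly coercive Legendre function, and let $n\ge2$.*

(i) *If $\alpha>0$, then $\mathcal R_n(\varphi)\le c(\alpha)(\log n/n)^{1+\alpha}$. This bound is achieved by (3.9) with $\lambda=2\log n/n$.*

(ii) *If $\alpha=0$, then $c/(n\log^2n)\le\mathcal R_n(\varphi)\le1/n$, where $c>0$ is an absolute constant.*

*Proof of (i)* Put $y_{-1}=u$, $y_k=T_1x_k$ and $\bar y=T_{1/\lambda}u$. From (1.1) and the monotonicity of $A$,
$$0\le(1-\lambda)\langle\nabla f(y_{k-1})-\nabla f(y_k),y_k-\bar y\rangle-\lambda S_f(y_k,\bar y).$$
By (2.1), this implies
$$D_f(\bar y,y_k)+(1-\lambda)D_f(y_k,y_{k-1})\le(1-\lambda)D_f(\bar y,y_{k-1}).$$
Lemma 2.1 gives $D_f(\bar y,u)\le D_f(x^*,u)$, and hence
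$$D_f(y_n,y_{n-1})\le D_f(\bar y,y_{n-1})\le n^{-2}D_f(x^*,u).$$
Since $D_{\varphi^*}(\varphi'(t),\varphi'(s))=D(s,t)$, the function $\varphi^*$ also has symmetry coefficient $\alpha$. Applying Lemma 2.2 to it, we get
$$D_f(y_{n-1},x_n)\le\lambda^{1+\alpha}D_f(y_{n-1},u).$$
By (2.3) with intermediate point $\bar y$, we have $D_f(y_{n-1},u)\le c(\alpha)D_f(x^*,u)$. A second use of (2.3), with intermediate point $y_{n-1}$, gives the stated bound on $D_f(y_n,x_n)$.

*Proof of (ii)* The upper bound was noted after Lemma 2.1. For the lower bound, let $b$ be the least positive integer with
$$3\,(240/241)^b\le\frac1{4(n+1)b}.$$
Put $m=(n+1)b$ and $\delta=1/(4m)$. Let $N$ be the least integer with $\varepsilon:=2^{-N}\le1/(2m)$. Both $b$ and $N$ are $O(\log n)$.

Take $\psi$, $L$ and $\tau$ from Lemma 2.3(ii). The number $\mathcal R_n$ is unchanged by an affine change of variable, by multiplying $\varphi$ by a positive constant, and by adding an affine function to $\varphi$. We may therefore assume that $\varphi'=\psi$. For all real $v,v',x$,
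$$D(v,x)\ge D(v,x)-D(v',x)=\int_{v'}^v\big(\psi(s)-\psi(x)\big)\,ds. \tag{3.10}$$
By uniform continuity, there is $c_2>0$ such that $D(v,x)\ge c_2$ whenever $v\in[0,L]$ and $\psi(x)\ge\psi(v)+\varepsilon$. Let $C$ be the set (2.7) with $M=L(m+1/c_2)$, and let $u=0$. Choose $\vartheta\in(0,\delta]$ with $\psi(\vartheta)\le24\delta$.

*The mapping.* Choose distinct indices $j_1,\dots,j_m$ uniformly at random, and write $z_k=v_{j_k}$. Define
$$G_0=L,\qquad G_k=\min(G_{k-1}-\delta,\,z_k),\qquad\pi_k=G_{k-1}-\delta-G_k,$$
$$A(v)=\varepsilon(1,\dots,1)-24\sum_{k=1}^m\pi_ke_{j_k},$$
where $e_1,\dots,e_d$ is the standard basis. The numbers $\pi_k$ and $z_k-G_k$ are nonnegative and have product zero. Writing $\Delta$ for the difference of the values at two points, we obtain $\Delta\pi_k\,\Delta(z_k-G_k)\le0$. Hence
$$-\sum_k\Delta\pi_k\,\Delta z_k\ge\sum_k(\Delta G_k-\Delta G_{k-1})\Delta G_k\ge\tfrac12(\Delta G_m)^2\ge0.$$
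Thus $A$ is continuous and monotone. So is the mapping $A^{(t)}$ obtained by keeping only the terms with $k\le tb$. Moreover, $A^{(t)}(v)=A(v)$ whenever $v\in C$ and $G_{tb}(v)\le\delta$.

Since $C$ is compact, there is a point $x^*\in VI(C,A)$. Its entries outside $\{j_1,\dots,j_m\}$ vanish, because $A_i=\varepsilon>0$ there. Hence $D_f(x^*,u)\le mL\psi(L)\le5m$.

*What the method learns.* Treat the evaluation of $T_1\hat x$ as call $n+1$. As in the proof of Theorem 3.2, simulate the method by answering call $t$ for $A^{(t)}$. For large $d$, the following event has probability at least $\frac12$: for each $t$, all indices $j_k$ with $(t-1)b<k\le tb$ are low for the $t$th query vector.

On this event, if call $t$ is a resolvent call, then Lemma 2.5(ii) and (2.4) give, for these $k$,
$$G_k\le z_k\le10\psi(z_k)\le240(\delta+\pi_k)=240(G_{k-1}-G_k).$$
Therefore $G_{tb}\le L(240/241)^b\le\delta$. If call $t$ names a point of $C$, then $G_{tb}\le\delta$ by Lemma 2.5(i). It follows that the simulated and true runs coincide, and that $v=T_1\hat x$ satisfies $G_m(v)\le\delta$.

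*The residual.* We show that $D_f(v,\hat x)\ge\tau$ on this event. Put $\xi_i=\psi(\hat x_i)$ and let $\nu$ be the multiplier in (2.8).

If $\nu>0$, then $\sum_iv_i=M$, so at least $1/c_2$ indices outside $\{j_1,\dots,j_m\}$ have $v_i>0$. Each of them has $\xi_i\ge\psi(v_i)+\varepsilon$, and so $D_f(v,\hat x)\ge1$.

Now let $\nu=0$. If $\pi_k>0$, then $z_k=G_k<L$, and (2.8) gives
$$\psi(z_k)-\xi_{j_k}\ge24\pi_k-\varepsilon. \tag{3.11}$$

*Case 1.* Suppose that some $\pi_k\ge1/6$. Use (3.10) in coordinate $j_k$ with $v'=z_k-\tau$. By (3.11) and (2.4), we get $D_f(v,\hat x)\ge\tau(4-\varepsilon-2)\ge\tau$.

*Case 2.* Suppose that all $\pi_k<1/6$. Let $l$ be the last index with $G_l\ge L-\frac12$. Then $l<m$ and $\sum_{k\le l+1}(\pi_k+\delta)>\frac12$, so
$$\sum_{k\le l}\pi_k>\tfrac12-\tfrac14-\tfrac16=\tfrac1{12}.$$
For each $k\le l$ with $\pi_k>0$, use (3.10) with $v'=z_k-\frac12\ge L-1$. By (3.11) and (2.4), coordinate $j_k$ contributes at least $\frac12(24\pi_k-2\varepsilon)$. The total is at least $1-m\varepsilon\ge\frac12\ge\tau$.

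Averaging over the indices gives $\mathcal R_n\ge\tau/(10m)$, which is the required bound. ∎

## 4 Application

In this section we replace resolvents by gradient steps. Following [2, 20], we call a differentiable convex function $g$ on $\mathbb R^d$ *$L$-smooth relative to $f$* if $Lf-g$ is convex. For such a function, put
$$y^+=\operatorname*{argmin}_{v\in C}\big\{\langle\nabla g(y),v\rangle+2L\,D_f(v,y)\big\}. \tag{4.1}$$

**Theorem 4.1** *Let $\alpha>0$, let $g$ be $L$-smooth relative to $f$ on $\mathbb R^d$, and let $x^*$ minimize $g$ on $C$. Then (3.2), with $\gamma=\alpha^3$ and the step (4.1), satisfies*
$$g(x_n)-g(x^*)\le c(\alpha)\,L\,D_f(x^*,u)\,n^{-1-\alpha^3}.$$
*If $\varphi$ is as in Theorem 3.4, then (3.4) with the step (4.1) satisfies*
$$g(x_n)-g(x^*)\le c(K_0)\,L\,D_f(x^*,u)\,n^{-2}.$$

*Proof* Put $F=g/(2L)$. For $v\in C$, convexity and relative smoothness give
$$F(v)\ge F(y)+\langle\nabla F(y),v-y\rangle\ge F(y^+)-\tfrac12D_f(y^+,y)+\langle\nabla F(y),v-y^+\rangle.$$
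The optimality condition for (4.1) turns this into (3.1). Theorems 3.1 and 3.4 now apply. ∎

**Corollary 4.2** *Let $E$ be $\ell^p$ or $L^p[0,1]$ with $1<p<\infty$, and let $f=\|\cdot\|^p/p$. Define $\mathcal E_n$ as in Section 2, with $E$ in place of $\mathbb R^d$. Then*
$$\frac1{4n^2}\le\mathcal E_n\le\frac{c_p}{n^2}\quad(p\ge2),\qquad\qquad\frac1{(2n)^p}\le\mathcal E_n\le\frac{c_p}{n^{1+(p-1)^2}}\quad(1<p<2).$$
*In particular, the order $n^{-2}$ is attainable if and only if $p\ge2$.*

*Proof* The proofs of Theorems 3.1 and 3.4 use only (3.1), pointwise inequalities and the triangle inequality for $\|\cdot\|_2$. They therefore hold with series or integrals in place of finite sums. The iterates remain in $E$, because $\nabla f$ maps $E$ onto $E^*$ and because, in (3.4), we have $|\varphi'(z_k)-\varphi'(u)|\le|\sum_{j<k}b_ja_j|$ pointwise. The function $P_k$ is finite by Hölder's inequality.

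For $p<2$, the quantity $\mu(I)$ is comparable to $|I|(\max_I|t|)^{p-2}$. Hence (2.2) holds with $\beta=p-1$ and $q=1$, which gives $\gamma=(p-1)^2$.

For the lower bounds, carry out the construction of Theorem 3.2 in the span of $d$ indicators of disjoint sets of equal measure, and multiply $g$ by that measure. Then use $\omega(\theta)\ge\theta^{\min(p,2)}$. ∎

**Remark 4.3** For $p>2$, a function that is smooth relative to $\|\cdot\|_p^p/p$ has a Lipschitz gradient on balls of $\ell^p$. The optimal dimension-free order under the latter assumption alone is $n^{-1-2/p}$ (see [21]). Theorem 4.1 improves this to $n^{-2}$ for relatively smooth functions, although (1.4) fails for this kernel. It is consistent with [13], where the kernel is part of the construction.

**Remark 4.4** Our hard instances depend on $n$ and have large dimension, so they do not restrict the asymptotic rate on a fixed problem. We do not claim that their objectives are relatively smooth with a controlled constant, and so we do not prove a converse of Theorem 4.1. We also leave open the exact exponent for $1<p<2$, the logarithmic gap in Theorem 3.5(ii), the case of nonseparable kernels, and upper bounds for families of $N\ge2$ mappings.

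## References

1. Bregman, LM: The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. USSR Comput. Math. Math. Phys. **7**, 200–217 (1967)
2. Bauschke, HH, Bolte, J, Teboulle, M: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
3. Shahzad, N, Zegeye, H, Alotaibi, A: Convergence results for a common solution of a finite family of variational inequality problems for monotone mappings with Bregman distance function. Fixed Point Theory Appl. **2013**, 343 (2013)
4. Chen, G, Teboulle, M: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
5. Güler, O: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)
6. Nesterov, Y: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
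7. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
8. Kim, D: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87 (2021)
9. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
10. Auslender, A, Teboulle, M: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)
11. Hanzely, F, Richtárik, P, Xiao, L: Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. Comput. Optim. Appl. **79**, 405–440 (2021)
12. Yan, S, He, N: Bregman augmented Lagrangian and its acceleration. arXiv:2002.06315 (2020)
13. Dragomir, R-A, Taylor, AB, d'Aspremont, A, Bolte, J: Optimal complexity and certification of Bregman first-order methods. Math. Program. **194**, 41–83 (2022)
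14. Nesterov, Y: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
15. Duchi, J, Hazan, E, Singer, Y: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. **12**, 2121–2159 (2011)
16. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
17. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
18. Reich, S, Sabach, S: Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. Nonlinear Anal. **73**, 122–135 (2010)
19. Forzani, L, Maldonado, D: Properties of the solutions to the Monge–Ampère equation. Nonlinear Anal. **57**, 815–829 (2004)
20. Lu, H, Freund, RM, Nesterov, Y: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. **28**, 333–354 (2018)
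21. Guzmán, C, Nemirovski, A: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1–14 (2015)
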